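# Optimal Tracking with One Newton Step per Epoch in Wireless Control over Non-Stationary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several control loops share a power budget over fading links whose distributions change from epoch to epoch. Eisen, Gatsis, Pappas, and Ribeiro showed that one Newton step per epoch keeps a sampled dual loss within accuracy $V$ if consecutive losses differ by $O(V^{1/2})$ and a second condition on the gradients holds. We remove the second condition and raise the admissible difference to $(2^{7/8}/3-o(1))V^{3/8}$. No method that makes one local query per epoch can improve the exponent or the constant. We then determine the best accuracy for the expected dual loss, given $n$ samples per epoch and a drift of $D$ in loss values. Under local regularity and for $nD^2\le1$, it is of order $(D/n)^{2/3}\log^{4/3}(e/(nD^2))$. No single sample window attains this rate. One Newton step per epoch does, provided that older samples are smoothed more heavily. The sample losses may be nonsmooth, and the constants in the per-link accuracy do not depend on the number of links.

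## I. Introduction

A control loop closed over a wireless link works only if enough of its packets arrive. When several loops share a power budget, the best allocation depends on the fading statistics. These can be built into the design when they are known [2]. In a changing environment they must be learned from channel samples, and the allocation must be updated before the samples become obsolete.

Building on the adaptive Newton method of [3], Eisen et al. [1] minimize a regularized empirical dual loss formed from the last $M$ epochs, with $n$ samples per epoch. Their Theorem 1 says that one Newton step preserves accuracy $V$ if
$$\Big(\frac{2(\Delta+c_0V)}{\alpha}\Big)^{1/2}+\frac{2V^{1/2}+\bar D_k}{(\alpha V)^{1/2}}<\frac14,\qquad 144\,(4\tilde V_N+V+2D_k)^2\le V.\tag{1}$$
Here $\Delta$ is a Lipschitz constant of the gradients, and $\alpha,c_0$ are regularization constants. The numbers $D_k$ and $\bar D_k$ bound the drift of the expected loss and of its gradient. The statistical accuracy $\tilde V_N$ bounds the uniform error of the window, and its analysis is left open in [1].

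Other guarantees for online Newton methods are stated in terms of the motion of the minimizer [4], [5]. When only the loss values are assumed to drift, by $D$ per epoch on average, the known excess loss for smooth strongly convex problems is of order $D^{1/2}$ at a fixed batch size [6]–[8]. This order is optimal in the gradient feedback models of [6], [7]. The exponent $2/3$ is known when the drift bound applies instead to minimizers or gradients [8]–[10], and [10] shows that bounds based on loss values can be conservative. Minimax density estimation under drift is studied in [11].

In this paper we bound only the drift of loss values, which lets the minimizer move by as much as $D^{2/3}$ per epoch. After stating the problem (Section II), we introduce a multilevel sample window (Section III). For the update of [1], we replace (1) by the single weaker condition $2\tilde V_N+D_k\le V^{3/8}/40$, for $V\le1/144$ (Section IV-A). For the multilevel window, we bound the expected dual loss (Section IV-B) and the control performance (Section IV-C). The orders of accuracy are shown below. The middle column results from inserting the usual estimate $\tilde V_N\lesssim(Mn)^{-1/2}+(M-1)D$ into [1].

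| Drift | Accuracy from [1] | This paper |
|---|---|---|
| $D\le n^{-1/2}$ | $(D/n)^{1/3}$ | $(D/n)^{2/3}\log^{4/3}\frac{e}{nD^2}$ |
| $n^{-1/2}\le D\le n^{-3/8}$ | $n^{-1/2}$ | $1/n$ |
| $D\ge n^{-3/8}$ | $n^{-1/2}+D^2$ | $D^{8/3}$ |

The first two rates are optimal among all estimators, including the logarithm. The third is unavoidable with one local query per epoch, even without noise (Section IV-D). These rates use the structure of the wireless dual. They also require local curvature of the expected loss, where [1] relies on regularization.

Several ingredients are classical. The power $D^{2/3}$ and its extremal spline come from the Landau–Kolmogorov inequality [12]. The window combines multilevel Monte Carlo telescoping [13] with convolution smoothing of an empirical loss [14]. Trading resolution between time and a second variable is familiar from anisotropic wavelet estimation [15]. The statistical lower bounds use Le Cam's two-point method [18].

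## II. Wireless Control Problem

### A. WCP in a single epoch

There are $m$ links. In epoch $k\in\mathbb Z$, the gain $h^i$ of link $i$ has a fixed unknown law $\mathcal H^i_k$. A packet sent with power $p\in[0,p_0]$ arrives with probability $q(h,p)$, where $q$ is measurable and upper semicontinuous in $p$. Loop $i$ has performance $J^i(y)$ at success rate $y\in[0,1]$, where $J^i$ is concave, increasing, and upper semicontinuous. The wireless control problem (WCP) of [1] is
$$J_k^*(p_{\max})=\sup\Big\{\sum_iJ^i(y^i):\ y^i\le\mathbb E\,q(h^i,p^i(h^i)),\ \ \sum_i\mathbb E\,p^i(h^i)\le p_{\max}\Big\}.$$

### B. Dual formulation

Let $\boldsymbol\mu=(\mu^1,\dots,\mu^m,\nu)$ collect positive multipliers, and call $\theta^i=\nu/\mu^i$ the price of link $i$. Define
$$g(\theta,h)=\max_{0\le p\le p_0}\{q(h,p)-\theta p\},\qquad G^i_k(\theta)=\mathbb E_{\mathcal H_k^i}\,g(\theta,h),\qquad\varphi^i(\mu)=\max_y\{J^i(y)-\mu y\}.$$
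The expected dual loss is the convex function
$$L_k(\boldsymbol\mu)=\nu p_{\max}+\sum_{i=1}^m\big[\varphi^i(\mu^i)+\mu^iG_k^i(\theta^i)\big].\tag{2}$$

Let $p(\theta,h)$ be the smallest maximizer in the definition of $g$. The function $g(\cdot,h)$ is convex, takes values in $[0,1]$, and has subgradient $-p(\theta,h)$. In particular, $p(\cdot,h)$ is nonincreasing. Wherever $G=G_k^i$ is differentiable, the policy $p(\theta,\cdot)$ spends average power $-G'(\theta)$ and has success rate $G(\theta)-\theta G'(\theta)$.

**Remark 1.** By (2), $L_{k+1}-L_k$ is positively homogeneous, so its uniform norm over all multipliers is zero or infinite. We therefore impose drift bounds only on bounded sets.

## III. ERM over Non-Stationary Channels

Each link supplies samples $h_k^{i,1},\dots,h_k^{i,n}\sim\mathcal H_k^i$ in each epoch. The samples of one link are independent. Different links may be dependent.

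### A. Single window

The empirical risk minimization (ERM) problem of [1] replaces $G_k^i$ in (2) by the average of $g$ over the last $M$ epochs. Call the result $\tilde L_k$. Adding a regularizer that does not depend on $k$ gives a loss $R_k$, and the update is
$$\boldsymbol\mu_{k+1}=\boldsymbol\mu_k-\nabla^2R_{k+1}(\boldsymbol\mu_k)^{-1}\nabla R_{k+1}(\boldsymbol\mu_k).\tag{3}$$
If $|\tilde L_j-L_j|\le\tilde V_N$ for $j=k,k+1$ and $|L_{k+1}-L_k|\le D_k$, then
$$|R_{k+1}-R_k|\le\delta:=2\tilde V_N+D_k.\tag{4}$$

### B. Multilevel window

A drift bound on values allows fine features of $G_k^i$ to change slope quickly, while coarse features must change slope slowly. Fine features also have less sampling variance. This suggests short windows for fine features and long windows for coarse ones.

Given a drift bound $D>0$, set
$$z=\min\{1,nD^2\},\quad\ell=\log\frac ez,\quad\rho=\frac{z^{1/3}\ell^{4/3}}n,\quad S=\Big\lfloor\frac13\log_2\frac1{z\ell}\Big\rfloor,\quad M=2^S.\tag{5}$$
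Since $\log(1/(z\ell))=\ell-1-\log\ell\ge0$, we have $S+1\asymp\ell$ and $M\asymp(z\ell)^{-1/3}$, with absolute constants. Also $S=0$ when $nD^2\ge1$. Hence
$$\frac{S+1}{nM}\asymp(S+1)^2M^2\frac zn\asymp\rho,\qquad SMD\lesssim\sqrt\rho.\tag{6}$$

The target accuracy and the finest smoothing width are
$$V=\rho+D^{8/3},\qquad\tau=V^{1/4}.\tag{7}$$
With the radius $r$ of Assumption 2 below, let $w_0=\tau$ and $w_s=\max\{\tau,r2^s/M\}$ for $1\le s\le S$. Fix a smooth even probability density $K$ supported in $[-1,1]$, and put
$$(A_su)(\theta)=\int K(v)\,u(\theta-w_sv)\,dv.$$
Let $\tilde G^i_{k,s}$ be the average of $g(\cdot,h)$ over the samples of link $i$ from epochs $k-2^s+1,\dots,k$. Our estimate of $G_k^i$ is
$$\hat G_k^i=A_0\tilde G^i_{k,0}+\sum_{s=1}^SA_s\big(\tilde G^i_{k,s}-\tilde G^i_{k,s-1}\big).\tag{8}$$
Each doubling of the window thus adds a correction, smoothed at a width that grows with the window.

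### C. Learning via Newton's method

**Algorithm 1.** Start from $\boldsymbol\mu_0$, with the last $M$ sample batches in memory. For $k=1,2,\dots$:

1. Store the new batch and discard the oldest.
2. Form $\hat L_k$ by substituting (8) into (2).
3. Set $\boldsymbol\mu_k=\boldsymbol\mu_{k-1}-\nabla^2\hat L_k(\boldsymbol\mu_{k-1})^{-1}\nabla\hat L_k(\boldsymbol\mu_{k-1})$.
4. Transmit on link $i$ with the policy $p(\nu_k/\mu_k^i,\cdot)$.

## IV. Convergence Analysis

We first study the update (3) and then Algorithm 1. Lower bounds for both close the section.

### A. Convergence of the ERM problem

**Assumption 1.** The losses $R_k$ are standard self-concordant in the sense of [16], with positive definite Hessians and a common open domain.

The proof in [1] also applies the standard self-concordant inequalities to $R_k$. We make this an explicit hypothesis because averaging losses and scaling a barrier can change the self-concordance constant.

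Write $R_k^*=\inf R_k$, and let $\lambda_k=(\nabla R_k^\top(\nabla^2R_k)^{-1}\nabla R_k)^{1/2}$ be the Newton decrement. Our first lemma shows that a change of $\delta$ in the loss adds only about $\delta^{2/3}$ to the decrement.

**Lemma 1.** *Let Assumption 1 hold, and let $0<t=(3\delta/4)^{1/3}\le1/6$. Suppose that $|R_{k+1}-R_k|\le\delta$ on the ellipsoid*
$$\{\boldsymbol\mu_k+u:\ u^\top\nabla^2R_{k+1}(\boldsymbol\mu_k)u\le1/9\}.$$
*Then $\lambda_{k+1}(\boldsymbol\mu_k)\le(1+3t)\big(\lambda_k(\boldsymbol\mu_k)+2t^2\big)$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Under the hypotheses of Lemma 1, suppose that $R_k(\boldsymbol\mu_k)-R_k^*\le V\le1/144$. Then the update (3) satisfies*
$$R_{k+1}(\boldsymbol\mu_{k+1})-R_{k+1}^*\le\frac{\Lambda^4}{2(1-\Lambda)^2(1-2\Lambda)},\qquad\Lambda=(1+3t)\big(\tfrac32\sqrt V+2t^2\big).\tag{9}$$
*The right side is at most $V$ in each of the following cases:*

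*(a) $\delta\le V^{3/8}/40$;*

*(b) $\delta\le\kappa V^{3/8}$, where $\kappa<\kappa_*:=2^{7/8}/3\approx0.611$ and $V$ is sufficiently small depending only on $\kappa$.*

*Proof.* See Appendix A. ∎

**Remark 2.** With $\delta$ as in (4), the second condition in (1) forces $V\le1/144$ and $\delta\le\sqrt V/24\le V^{3/8}/40$. Case (a) therefore contains Theorem 1 of [1]. It needs none of the gradient assumptions of [1]. It also drops the first condition in (1), which forces $\alpha>\max\{64,32\Delta\}$. At $V=10^{-6}$, condition (1) requires $\delta<4.2\times10^{-5}$, while (9) allows $\delta=1.7\times10^{-3}$.

### B. Convergence of the expected loss

We now drop Assumption 1 and require regularity only of expected quantities near the optimum.

**Assumption 2.** There are a constant $B\ge\max\{1,p_0\}$ and closed intervals $I^i,\Theta^i\subset[1/B,B]$ such that the following hold for all $i,k$, with $r=1/B$.

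1. The second derivatives of $\varphi^i$ on $I^i$ and of $G_k^i$ on $\Theta^i$ exist, lie in $[1/B,B]$, and are $B$-Lipschitz.
2. The loss $L_k$ has a minimizer $\boldsymbol\mu_k^*$, with value $L_k^*$. Every $\boldsymbol\mu$ with $\|\boldsymbol\mu-\boldsymbol\mu_k^*\|_\infty\le r$ satisfies $\mu^i\in I^i$ and $\theta^i\in\Theta_0^i$, where $\Theta_0^i=\{\theta:[\theta-r,\theta+r]\subset\Theta^i\}$.

**Assumption 3.** For all $i,k$, we have $|G_{k+1}^i-G_k^i|\le D$ on $\Theta^i$.

**Example 1.** The simulations in [1] use $q=1-e^{-hp}$ and an exponential fading density $\pi$. For $\theta>1/(ep_0)$,
$$p(\theta,h)=\frac{\max\{0,\log(h/\theta)\}}h,\qquad G''(\theta)=\frac1\theta\int_\theta^\infty\frac{\pi(h)}h\,dh.$$
The second derivative of the sample loss jumps at $\theta=h$, so that loss is not self-concordant. However, $G''$ is smooth and positive. For the quadratic control cost of [1], Assumption 2 holds if the fading means, optimal prices, and optimal success rates stay in compact subsets of $(0,\infty)$, $(1/(ep_0),\infty)$, and the open stable range, respectively.

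Below, $C,c,V_0$ are positive constants depending only on $B$ and $K$, and $C,c$ may change from line to line. We write $\|X\|_\xi=(\mathbb E|X|^\xi)^{1/\xi}$. For $E=\hat G_k^i-G_k^i$, define
$$Z_k^i(\theta)=|E(\theta)|+|E'(\theta)|+\tau|E''(\theta)|.$$
The next two lemmas bound the error of the window and the motion of the optimum.

**Lemma 2.** *Let Assumptions 2 and 3 hold, and let $\tau\le r$. For every interval $\mathcal I\subset\Theta_0^i$ of length at most $\tau$ and every $\xi\in[2,\tau^{-2}]$,*
$$\Big\|\sup_{\mathcal I}Z_k^i\Big\|_\xi\le C\tau^2\sqrt\xi.$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *Under Assumptions 2 and 3, if $D\le c$, then $\|\boldsymbol\mu_k^*-\boldsymbol\mu_{k-1}^*\|_\infty\le CD^{2/3}$.*

*Proof.* See Appendix C. ∎

Together they give our main result.

**Theorem 2.** *Let Assumptions 2 and 3 hold. Suppose that $V=\rho+D^{8/3}\le V_0$ and $\|\boldsymbol\mu_0-\boldsymbol\mu_0^*\|_\infty\le V^{1/4}$. Fix $k\ge1$ and $\xi\in[2,V^{-1/2}]$. With probability at least $1-e^{-\xi}-mk\,e^{-c/\sqrt V}$, Algorithm 1 is well defined through epoch $k$ and*
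$$\frac{L_k(\boldsymbol\mu_k)-L_k^*}m\le C\xi V.\tag{10}$$

*Proof.* See Appendix C. ∎

The horizon and the number of links enter only through the exponentially small term in the failure probability.

### C. Sub-optimality in the wireless control system

The dual guarantee carries over to the policy that is actually used.

**Corollary 1.** *In the setting of Theorem 2, let $y^i$ and $P$ be the true success rates and total average power of the policy in epoch $k$. With the same probability,*
$$|P-p_{\max}|\le Cm\sqrt{\xi V},\qquad\sum_iJ^i(y^i)\ge J_k^*(p_{\max})-Cm\sqrt{\xi V},$$
*and*
$$\sum_iJ^i(y^i)\ge J_k^*(P)-Cm\xi V.$$

*Proof.* See Appendix C. ∎

The last bound compares the policy with the best one that spends the same power.

### D. Lower bounds

Our first lower bound allows unlimited computation. Let $\mathcal C(D)$ be the class of single-link problems that satisfy Assumptions 2 and 3 with $B=20$. Estimators may be randomized and may know everything except the fading laws.

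**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all $n\ge1$, $D>0$, and $k$.*

*(a) For every estimator $\hat{\boldsymbol\mu}$ based on all samples through epoch $k$, some problem in $\mathcal C(D)$ has $L_k(\hat{\boldsymbol\mu})-L_k^*\ge c\rho$ with probability at least $1/4$.*

*(b) If $\hat{\boldsymbol\mu}$ depends on the data only through a single-window loss $\tilde L_k$ of any fixed length, the same holds with $\min\{1/n,(D/n)^{4/7}\}$ in place of $\rho$.*

*Proof.* See Appendix D. ∎

When $D\le n^{-3/8}$ we have $D^{8/3}\le\rho$, so (10) is minimax optimal up to a constant. By part (b), even exact minimization of the loss of [1], with the best window length, is polynomially worse as $D\to0$.

The remaining term $D^{8/3}$ is the cost of a single local query. Consider consecutive losses $F_0,F_1$ on the real line. A *one-query method of radius $w$* is given the minimizer of $F_0$ and sees $F_0$ within distance $w$ of it. It then picks a point, sees $F_1$ exactly within distance $w$ of that point, and returns an estimate. It may be randomized. Newton's method started at the old minimizer is such a method for every $w>0$.

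**Theorem 4.** *(a) Let $\kappa>\kappa_*$ and $\delta=\kappa V^{3/8}$, with $V$ sufficiently small depending on $\kappa$. For every one-query method of radius $\delta$, there are standard self-concordant $F_0,F_1$ with $\sup|F_1-F_0|\le\delta$ for which the output $\hat x$ has $F_1(\hat x)-\min F_1>V$ with probability at least $1/4$.*

*(b) Let $D$ be sufficiently small. Every method that sees $G_0,G_1$ in this way, with radius $D^{2/3}$ and starting from the optimal price of epoch $0$, has $L_1(\hat{\boldsymbol\mu})-L_1^*\ge cD^{8/3}$ with probability at least $1/4$ on some problem in $\mathcal C(D)$.*

*Proof.* See Appendix E. ∎

## V. Details of Implementation

In each epoch, (8) needs at most $4nM$ evaluations per link of a smoothed sample loss and its first two derivatives. Each of these quantities is a one-dimensional integral. The Hessian is diagonal except for its last row and column, so (15) below solves the Newton system in $O(m)$ operations. No regularizer or line search is used.

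The algorithm does need upper bounds on $D$ and $B$. Its initial point must lie within $V^{1/4}$ of the optimum, which is much coarser than the root mean square error of order $V^{1/2}$ that it then attains.

## VI. Conclusion

One Newton step preserves accuracy $V$ up to a loss change of $(\kappa_*-o(1))V^{3/8}$, and no one-query method does better asymptotically. With a multilevel window, one step per epoch also attains the minimax accuracy for the expected wireless dual whenever $D\le n^{-3/8}$ and the target accuracy is small. Adapting to an unknown drift bound at the same rate remains open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Let $\omega(x)=x-\log(1+x)$ and $\omega_*(x)=-x-\log(1-x)$. We use the following facts from [16, Section 4.1]. Let $R$ be standard self-concordant, with local Hessian norm $\|\cdot\|$ and decrement $\lambda$ at $\boldsymbol\mu$. The open unit ball of this norm around $\boldsymbol\mu$ lies in the domain, and
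$$\omega(\|u\|)\le R(\boldsymbol\mu+u)-R(\boldsymbol\mu)-\nabla R(\boldsymbol\mu)^\top u\le\omega_*(\|u\|),\tag{11}$$
$$\omega(\lambda)\le R(\boldsymbol\mu)-\inf R\le\omega_*(\lambda).\tag{12}$$
The upper bounds require $\|u\|<1$ and $\lambda<1$, respectively. If $\lambda<1$, the decrement after a Newton step is at most $(\lambda/(1-\lambda))^2$.

Applying Cauchy–Schwarz to $\omega(x)=\int_0^xs/(1+s)\,ds$ also gives
$$\omega(x)\ge\frac{(\int_0^xs\,ds)^2}{\int_0^xs(1+s)\,ds}=\frac{x^2}{2(1+2x/3)}.\tag{13}$$

*Proof of Lemma 1.* All derivatives are taken at $\boldsymbol\mu_k$. Choose $u$ with $u^\top\nabla^2R_{k+1}u=1$ and $\nabla R_{k+1}^\top u=\lambda_{k+1}$. Put $b_0=(u^\top\nabla^2R_ku)^{1/2}$ and $b=1+3t\le3/2$.

We first show that $b_0\le b$. Let $\sigma=2t\le1/3$, so that $2\delta=\sigma^3/3$. The central second differences of the two losses with step $\sigma u$ differ by at most $4\delta$. By (11) and the bound $\omega_*(\sigma)\le(\sigma^2+\sigma^3)/2$,
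$$\omega(b_0\sigma)\le\omega_*(\sigma)+2\delta\le\frac{\sigma^2}2\Big(1+\frac{5\sigma}3\Big)\le\frac{b^2\sigma^2}{2(1+\sigma)}\le\omega(b\sigma).$$
The last two steps use $b=1+3\sigma/2$ and (13). Hence $b_0\le b$.

Next let $\psi=\omega_*-\omega$, which is increasing and satisfies $\psi(x)\le2x^3/(3(1-x^2))$. By (11),
$$R_{k+1}(\boldsymbol\mu_k+tu)-R_{k+1}(\boldsymbol\mu_k-tu)\ge2t\lambda_{k+1}-\psi(t),$$
$$R_k(\boldsymbol\mu_k+tu)-R_k(\boldsymbol\mu_k-tu)\le2tb\lambda_k+\psi(bt).$$
The left sides differ by at most $2\delta=8t^3/3$. Therefore
$$\lambda_{k+1}\le b\lambda_k+t^2\Big[\frac43+\frac{1+b^3}{3(1-b^2t^2)}\Big].$$
For $t\le1/6$ we have $1+b^3\le2+15t\le(2+18t)(1-b^2t^2)$. The bracket is thus at most $2+6t=2b$. ∎

*Proof of Theorem 1.* By (13), $\omega(\frac32\sqrt V)\ge V$ when $V\le1/144$. So (12) gives $\lambda_k\le\frac32\sqrt V$, and Lemma 1 gives $\lambda_{k+1}\le\Lambda<0.28$. The bound for the Newton step, (12), and $\omega_*(x)\le x^2/(2(1-x))$ yield (9).

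The right side of (9) increases with $\delta$. For $\delta=V^{3/8}/40$ we have $t\le0.266V^{1/8}\le0.143$ and
$$\Lambda\le1.43\,(0.434+0.142)V^{1/4}\le0.83V^{1/4}\le0.24.$$
The right side of (9) is then at most $0.8V$. For $\delta=\kappa V^{3/8}$ and $V\to0$, it equals
$$(1+o(1))\,8t^8=(1+o(1))(\kappa/\kappa_*)^{8/3}V.\tag{14}$$
This proves (a) and (b). ∎

## Appendix B: Proof of Lemma 2

We omit the link index. Set $A_{S+1}=0$ and $T_s=A_s-A_{s+1}$. Then
$$\hat G_k=\sum_{s=0}^ST_s\tilde G_{k,s},\qquad\sum_{s=0}^ST_s=A_0.$$
Fix $\theta\in\Theta_0$. All widths are at most $r$, so every integral below stays in $\Theta$. Let $\gamma_0=1$, and let $\gamma_d=\tau^{1-d}$ for $d=1,2,3$.

*Bias.* Put $\Delta_s=\mathbb E\tilde G_{k,s}-G_k$. Then $\Delta_0=0$, $|\Delta_s|\le2^sD$ on $\Theta$, and
$$\mathbb E\hat G_k-G_k=(A_0G_k-G_k)+\sum_{s=1}^ST_s\Delta_s.$$
Let $d\le2$. Since $K$ is even and $G_k''$ is bounded and Lipschitz, the $d$th derivative of the first term is at most $C\gamma_d\tau^2$ in absolute value. For $s\ge1$, differentiating the kernel and using $w_s=\max\{\tau,r2^s/M\}$ gives
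$$|(T_s\Delta_s)^{(d)}|\le C2^sD\,w_s^{-d}\le C\gamma_dMD.$$
By (6), the total bias of the $d$th derivative is at most $C\gamma_d\tau^2$, uniformly on $\Theta_0$.

*Contribution of one level.* Call $s$ active if $s=S$ or $r2^{s+1}/M>\tau$. Inactive levels have $T_s=0$, and active levels have $2^s\ge M\tau/2$. Let $X_S=1$. For active $s<S$, let $w=w_{s+1}=r2^{s+1}/M$ and
$$X_s(h)=w+p(\theta-w,h)-p(\theta+w,h).$$
We claim that
$$|(T_sg(\cdot,h))^{(d)}(\theta)|\le C\gamma_dX_s(h),\qquad0\le d\le3.$$
For $d=0$, this holds because $g$ is bounded and $p_0$-Lipschitz. For $d\ge1$,
$$(A_sg(\cdot,h))^{(d)}(\theta)=-w_s^{1-d}\int K^{(d-1)}(v)\,p(\theta-w_sv,h)\,dv.$$
This settles $s=S$. For $s<S$, subtracting the constant $p(\theta,h)$ from $p(\cdot,h)$ leaves $(T_sg)^{(d)}$ unchanged. The claim then follows from the monotonicity of $p$ and from $w_{s+1}\ge w_s\ge\tau$.

Clearly $X_s\le C$. For active $s<S$ and under any law $\mathcal H_j$,
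$$\mathbb EX_s^2\le2w^2+2p_0\big[G_j'(\theta+w)-G_j'(\theta-w)\big]\le C2^s/M.$$
The final bound also holds for $s=S$.

*Fluctuation.* A sample $h$ from epoch $k-j$, with $0\le j<M$, contributes to $\hat G_k^{(d)}(\theta)$ the term
$$U_j(h)=\frac1n\sum_{s\text{ active},\ 2^s>j}2^{-s}(T_sg(\cdot,h))^{(d)}(\theta).$$
Minkowski's inequality and geometric summation give
$$\|U_j\|_2\le\frac{C\gamma_d}{n\sqrt{M(j+1)}},\qquad|U_j|\le\frac{C\gamma_d}{nM\tau}\le C\gamma_d\tau^3.$$
The variances of the $nM$ independent contributions therefore sum to at most $C\gamma_d^2(S+1)/(nM)\le C\gamma_d^2\tau^4$. Both estimates use (6) and $\rho\le\tau^4$.

We apply the moment form of Bernstein's inequality [17, Chapter 2]. A sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, has $L^\xi$ norm at most $C(\sigma\sqrt\xi+b\xi)$ for $\xi\ge2$. For $N=\hat G_k-\mathbb E\hat G_k$ and $\xi\le\tau^{-2}$, this gives
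$$\|N^{(d)}(\theta)\|_\xi\le C\gamma_d\tau^2\sqrt\xi,\qquad0\le d\le3.$$

Finally, fix $\theta_0\in\mathcal I$. For $d\le2$,
$$\sup_{\mathcal I}|N^{(d)}|\le|N^{(d)}(\theta_0)|+\int_{\mathcal I}|N^{(d+1)}|.$$
Since $\tau\gamma_{d+1}\le\gamma_d$, this supremum has $L^\xi$ norm at most $C\gamma_d\tau^2\sqrt\xi$. Adding the bias and using $\gamma_0=\gamma_1=\tau\gamma_2=1$ completes the proof. ∎

## Appendix C: Proofs of Lemma 3, Theorem 2, and Corollary 1

Give the coordinate $\nu$ the index $0$. Differentiating (2) gives
$$\partial_iL_k=(\varphi^i)'+G_k^i-\theta^i(G_k^i)',\qquad\partial_0L_k=p_{\max}+\sum_i(G_k^i)'.$$
The Hessian $H$ has quadratic form $\sum_i[a_iu_i^2+b_i(u_0-\theta^iu_i)^2]$, where $a_i=(\varphi^i)''$ and $b_i=(G_k^i)''/\mu^i$. With $d_i=a_i+b_i(\theta^i)^2$, the solution of $Hu=v$ is
$$u_0=\frac{v_0+\sum_ib_i\theta^iv_i/d_i}{\sum_ia_ib_i/d_i},\qquad u_i=\frac{v_i+b_i\theta^iu_0}{d_i}.\tag{15}$$

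Say that $v$ is *dominated by* $(\beta_i)$ if $|v_i|\le\beta_i$ for $i\ge1$ and $|v_0|\le\sum_i\beta_i$. Write $\bar\beta=m^{-1}\sum_i\beta_i$. If $a_i,b_i,\theta^i\in[c,C]$ and $v$ is dominated by $(\beta_i)$, then (15) yields
$$|u_0|\le C\bar\beta,\qquad|u_i|\le C(\beta_i+\bar\beta).\tag{16}$$

Each summand of (2) depends only on $(\mu^i,\nu)$ and has a $C$-Lipschitz Hessian on every ball in Assumption 2. So the error in linearizing $\nabla L_k$ over a step $u$ within such a ball is dominated by $\beta_i=C\|u\|_\infty^2$. The Hessian is positive definite there, so each $L_k$ has a unique minimizer.

*Proof of Lemma 3.* Let $\eta=G_k^i-G_{k-1}^i$ and $t=D^{1/3}\le r$. A central difference gives
$$|\eta'|\le D/t+Bt^2/3\le CD^{2/3}\quad\text{on }\Theta_0^i.$$
Since $\nabla L_{k-1}(\boldsymbol\mu_{k-1}^*)=0$, the vector $\nabla L_k(\boldsymbol\mu_{k-1}^*)$ is dominated by $\beta_i=CD^{2/3}$.

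Let $H=\nabla^2L_k(\boldsymbol\mu_{k-1}^*)$ and $\Phi(u)=u-H^{-1}\nabla L_k(\boldsymbol\mu_{k-1}^*+u)$. By (16),
$$\|\Phi(u)\|_\infty\le C_1\big(\|u\|_\infty^2+D^{2/3}\big)\quad\text{for }\|u\|_\infty\le r.$$
For small $D$, the map $\Phi$ therefore sends the ball of radius $2C_1D^{2/3}$ into itself. Brouwer's theorem gives a fixed point $u$. Then $\boldsymbol\mu_{k-1}^*+u$ is stationary for the convex function $L_k$, so it equals $\boldsymbol\mu_k^*$. ∎

*Proof of Theorem 2.* The iterates depend on samples that are still in the window. We handle this by first confining the iterates and then bounding the error on deterministic intervals.

Fix a constant $\varepsilon\le1/(2B)$, to be chosen below. Let $\mathcal E$ be the event that $Z_j^i\le\varepsilon\tau$ on $\Theta_0^i$ for all $i$ and all $1\le j\le k$. Cover each $\Theta_0^i$ by at most $\lceil B/\tau\rceil$ intervals of length at most $\tau$. Apply Lemma 2 and Markov's inequality with moment order $c'\tau^{-2}$, where $c'$ is small depending on $\varepsilon$. For $V\le V_0$, this gives
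$$\mathbb P(\mathcal E^c)\le mk\lceil B/\tau\rceil e^{-c'/\tau^2}\le mk\,e^{-c/\sqrt V}.$$
On $\mathcal E$ we have $(\hat G_j^i)''\in[1/(2B),2B]$ on $\Theta_0^i$, so (16) also applies to the Hessian of $\hat L_j$.

We show by induction that $\|\boldsymbol\mu_j-\boldsymbol\mu_j^*\|_\infty\le\tau$ on $\mathcal E$. Suppose this holds at $j-1$, and let $u=\boldsymbol\mu_{j-1}-\boldsymbol\mu_j^*$. Since $D^{2/3}\le\tau$, Lemma 3 gives $\|u\|_\infty\le C\tau\le r$. Let $H$ and $\hat H$ be the Hessians of $L_j$ and $\hat L_j$ at $\boldsymbol\mu_{j-1}$. The Newton update gives
$$\hat H(\boldsymbol\mu_j-\boldsymbol\mu_j^*)=(\hat H-H)u+\big[Hu-\nabla L_j(\boldsymbol\mu_{j-1})\big]-\nabla(\hat L_j-L_j)(\boldsymbol\mu_{j-1}).$$
The middle term is a linearization error, because $\nabla L_j(\boldsymbol\mu_j^*)=0$. The right side is therefore dominated by
$$\beta_i=C\big(\tau^2+Z_j^i(\theta_{j-1}^i)\big),\tag{17}$$
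with $C$ independent of $\varepsilon$. By (16), $\|\boldsymbol\mu_j-\boldsymbol\mu_j^*\|_\infty\le C(\tau^2+\varepsilon\tau)$. Choosing first $\varepsilon$ and then $V_0$ small makes this at most $\tau$.

Now take $j=k$. On $\mathcal E$, the price $\theta_{k-1}^i$ lies in $\Theta_0^i$ and within $C\tau$ of the deterministic optimal price of epoch $k$. Let $Y_i$ be the supremum of $Z_k^i$ over this deterministic set. A bounded number of intervals of length $\tau$ cover the set, so Lemma 2 gives $\|Y_i\|_\xi\le C\tau^2\sqrt\xi$.

Minkowski's inequality gives $\|\sum_iY_i^2\|_{\xi/2}\le Cm\xi V$. By Markov's inequality, $\sum_iY_i^2\le e^2Cm\xi V$ except with probability $e^{-\xi}$. When this holds together with $\mathcal E$, (16) and (17) give
$$\sum_{i=1}^m\big[(\mu_k^i-\mu_k^{i*})^2+(\nu_k-\nu_k^*)^2\big]\le C\sum_i\beta_i^2\le Cm\xi V.\tag{18}$$
The Hessian form of $L_k$ is at most $C\sum_i(u_i^2+u_0^2)$ on the ball. Taylor's theorem at $\boldsymbol\mu_k^*$ now proves (10). ∎

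*Proof of Corollary 1.* Work on the event above and omit $k$. Let $P^i$ be the power spent on link $i$, and use stars for quantities at the optimal prices. By (18),
$$\sum_i(\theta^i-\theta^{i*})^2\le Cm\xi V.$$
Stationarity gives $\sum_iP^{i*}=p_{\max}$ and $y^{i*}=-(\varphi^i)'(\mu^{i*})$. Both $P^i$ and $y^i$ are $C$-Lipschitz functions of the price. The bound on $|P-p_{\max}|$ follows by Cauchy–Schwarz.

By conjugacy, $(J^i)'(y^{i*})=\mu^{i*}$, and $|(J^i)''|\le B$ within distance $r/B$ of $y^{i*}$. Since $|y^i-y^{i*}|\le C\tau$,
$$J^i(y^i)\ge\varphi^i(\mu^{i*})+\mu^{i*}y^i-C(\theta^i-\theta^{i*})^2.$$
Moreover,
$$y^i-\theta^{i*}P^i=G^i(\theta^i)+(\theta^{i*}-\theta^i)(G^i)'(\theta^i)\ge G^i(\theta^{i*})-\tfrac B2(\theta^i-\theta^{i*})^2.$$
Summing over the links gives
$$\sum_iJ^i(y^i)\ge L^*+\nu^*(P-p_{\max})-Cm\xi V.$$
Weak duality gives $L^*\ge J^*(p_{\max})$ and $L^*+\nu^*(P-p_{\max})\ge J^*(P)$. Since $\xi V\le1$, both performance bounds follow. ∎

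## Appendix D: Proof of Theorem 3

*A family of links.* Take
$$q(h,p)=\mathbf 1\{hp\ge1\},\qquad p_0=2,\qquad p_{\max}=\tfrac12,\qquad J(y)=\tfrac{13}8y-\tfrac12y^2.$$
Call a smooth function $\eta$ *admissible* if it is supported in $(-\frac12,\frac12)$ and satisfies $|\eta|,|\eta'|,|\eta''|\le1/100$ and $|\eta'''|\le2$. Let $\mathcal H_\eta$ have density $h(1+\eta''(h-1))$ on $[\frac12,\frac32]$. Integration by parts shows that its mass is one.

Here $g(\theta,h)=(1-\theta/h)_+$, so $G(\theta)=\frac12(\frac32-\theta)^2+\eta(\theta-1)$ on $[\frac12,\frac32]$. For $\mu,\theta\in[\frac34,\frac54]$, this gives
$$L=\text{const}+\tfrac12(\mu-1)^2+\mu F_\eta(\theta-1),\qquad F_\eta(x)=\tfrac12x^2+\eta(x).\tag{19}$$
Let $x_\eta$ minimize $F_\eta$. The dual optimum has $\theta=1+x_\eta$ and $\mu=1-F_\eta(x_\eta)$, both within $1/100$ of one. Thus Assumption 2 holds with $B=20$ and $I=\Theta=[\frac34,\frac54]$.

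We need three facts about this family.

1. The point $x_\eta$ has the sign of $-\eta'(0)$, and $|x_\eta|\ge|\eta'(0)|/2$. This holds because $0<F_\eta''\le2$.
2. No multiplier has suboptimality below $c(x_\eta-x_{\tilde\eta})^2$ for both $\eta$ and $\tilde\eta$. Indeed, $L$ is uniformly strongly convex on the ball of Assumption 2, and by convexity $L-L^*\ge c$ outside it.
3. We have $\mathrm{KL}(\mathcal H_\eta\|\mathcal H_0)\le\frac32\int(\eta'')^2$, since the chi-squared divergence bounds the KL divergence. Here $\mathcal H_0$ is the law with $\eta=0$.

If the data under two hypotheses have KL divergence at most $1/2$, then their total variation distance is at most $1/2$ by Pinsker's inequality. Every test then errs with probability at least $1/4$ under one hypothesis [18, Chapter 2]. Fact 2 turns this into a bound on suboptimality.

Fix a smooth $\chi$ with $\chi(x)=x$ for $|x|\le1/8$ and $\chi(x)=0$ for $|x|\ge1/4$. Below, $\varepsilon$ is a small absolute constant, and the laws stay constant outside the epochs specified.

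*Part (a).* Let $D_0=\sqrt{z/n}\le D$ and $S'=\lfloor S/4\rfloor$. Under the first hypothesis, $\eta=0$ in every epoch. Under the second, epoch $k-j$ uses
$$\eta_j(x)=\varepsilon D_0\sum_{s=0}^{S'}(2^{-s}M-j)_+\,\chi(2^sx),\qquad j\ge0.$$
Since $|\chi(x)|\le C|x|\mathbf 1\{|x|\le1/4\}$, geometric summation gives $\sum_s|\chi(2^sx)|\le C$. Hence $|\eta_j-\eta_{j+1}|\le C\varepsilon D_0\le D$, whatever the number of scales.

By (5), $zM^3\le1/\ell$. Therefore
$$|\eta_j'''|\le C\varepsilon D_0M4^{S'}\le C\varepsilon D_0M^{3/2}\le C\varepsilon.$$
Integration bounds the lower derivatives in the same way, so each $\eta_j$ is admissible.

The functions $\chi''(2^s\cdot)$ have essentially disjoint supports, and each $2^{-s}M$ is a positive integer. By fact 3, the KL divergence of all the data is at most
$$Cn\varepsilon^2D_0^2\sum_{s=0}^{S'}2^{3s}\sum_{j\ge0}(2^{-s}M-j)_+^2\le C\varepsilon^2zM^3(S'+1)\le C\varepsilon^2\le\tfrac12.$$
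On the other hand, (6) gives
$$\eta_0'(0)=\varepsilon D_0M(S'+1)\ge c\sqrt\rho.$$
Facts 1 and 2 prove (a).

*Part (b).* Let $W$ be the window length. The stationary hypotheses $\eta=0$ and $\eta=\varepsilon(nW)^{-1/2}\chi$ have divergence at most $C\varepsilon^2$ over the window. They give the lower bound $c/(nW)$, which suffices if $W=1$.

For $W\ge2$, let $t=\min\{1,(W-1)D\}^{1/3}$ and compare the two sequences
$$\eta_j^\pm(x)=\pm\varepsilon\Big(1-\frac{2j}{W-1}\Big)t^3\chi(x/t),\qquad0\le j<W.$$
Both are admissible and have drift at most $D$. Each is the time reversal of the other, so $\tilde L_k$ has the same distribution under both. By fact 1, their current minimizers differ by at least $\varepsilon t^2$. This gives the lower bound $ct^4$.

If $t=1$, we are done. Otherwise,
$$\max\{(nW)^{-1},t^4\}\ge(nW)^{-4/7}(t^4)^{3/7}\ge c(D/n)^{4/7}.\qquad∎$$

## Appendix E: Proof of Theorem 4

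Fix $a\in(0,1)$. We first construct smooth compactly supported functions with these properties:

- $\chi_1(x)=-ax$ near zero, $|\chi_1|\le2/3$, and $\sup|\chi_1'''|<2$.
- $\chi_2(x)=ax$ near zero, and $\sup|\chi_1'''|+\sup|\chi_2'''|<2$.
- $\chi_3$ is supported in $(0,\infty)$, $\chi_3'(1)\ge a$, and $\sup|\chi_3'''|<2$.

Let $\zeta$ be a smooth compactly supported cutoff with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Suppose $u$ is smooth and $u^{(d)}(x)=O((1+|x|)^{2-d})$ for $d\le2$. By Leibniz's rule, multiplying $u$ by $\zeta(x/A)$ increases $\sup|u'''|$ by at most $O(1/A)$.

For $\chi_1$, extend $x^3/3-x$ from $[-1,1]$ by repeated reflection about the odd integers. This Euler spline is $C^2$ and bounded by $2/3$, and its third derivative is $\pm2$ almost everywhere. Its second derivative vanishes at zero, so we can insert there a segment of slope $-1$ on $[-\varepsilon,\varepsilon]$. The result is $C^2$ and bounded by $2/3+\varepsilon$. Mollify it with an even kernel of radius $\varepsilon/2$, cut it off, and multiply by $a$. For small $\varepsilon$ and large $A$, this gives $\chi_1$.

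For $\chi_2$, cut off $ax$ with $A$ large. For $\chi_3$, take $(x-\varepsilon)_+^3/3$ up to $x=2$ and continue it by its quadratic Taylor polynomial. Mollify and cut off as before, and multiply by $\sqrt a$.

*Part (a).* Let $t=(3\delta/4)^{1/3}$ and $\lambda=2at^2$. For signs $\sigma,\sigma'\in\{-1,1\}$, define
$$F_0(x)=\tfrac12x^2-t^3(\chi_1+\chi_2)(\sigma x/t),$$
$$F_1(x)=\tfrac12x^2+t^3(\chi_1-\chi_2)(\sigma x/t)+\sigma'\lambda^3\chi_3(\sigma x/\lambda).$$
The last term is supported where $|x|=O(t^2)$. For small $t$, the terms in $\chi_1$ and $\chi_2$ are linear there. So both third derivatives are bounded in absolute value by a constant smaller than $2$, while both second derivatives equal $1+O(t)$ uniformly. Hence $F_0$ and $F_1$ are standard self-concordant for small $t$.

Outside the support of the last term, $|F_1-F_0|\le4t^3/3=\delta$. On that support, $|F_1-F_0|=O(t^4)\le\delta$.

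Within a distance of order $t$ from zero, $F_0(x)=x^2/2$ for all signs. The distribution of the query point $x$ therefore does not depend on the signs. Fix $\sigma$ with $\mathbb P(\sigma x\le0)\ge1/2$. On this event the answer does not depend on $\sigma'$, because the last term vanishes for $\sigma x$ below a fixed positive multiple of $\lambda$, and $\delta=o(\lambda)$.

Near zero, $F_1(x)=x^2/2-\lambda\sigma x+\sigma'\lambda^3\chi_3(\sigma x/\lambda)$. Its minimizer $x^*$ thus satisfies
$$\sigma x^*=\lambda-\sigma'\lambda^2\chi_3'(\sigma x^*/\lambda)=\lambda-\sigma'\lambda^2\chi_3'(1)+O(\lambda^3).$$
The minimizers for the two values of $\sigma'$ are at least $(2-o(1))a\lambda^2$ apart. For one of these values, the output misses the minimizer by at least half that distance with probability at least $1/4$. By (14), its suboptimality is then at least
$$(1-o(1))\frac{a^2\lambda^4}2=(1-o(1))\,a^6(\kappa/\kappa_*)^{8/3}V.$$
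This exceeds $V$ if $a$ is close to one and $V$ is small.

*Part (b).* Take $\delta=D$ and $a=0.99$. Replace $\chi_3$ by a smooth function compactly supported in $(3/4,\infty)$, with $\chi_3'(1)>0$ and $\sup|\chi_3'''|<2$. Since $3\lambda/4>D^{2/3}$ and $D^{2/3}=o(t)$, the same argument applies to radius $D^{2/3}$. The two indistinguishable minimizers are at least $cD^{4/3}$ apart.

For small $D$, the functions $F_0-x^2/2$ and $F_1-x^2/2$ are admissible. By (19), they define problems in $\mathcal C(D)$. Fact 2 of Appendix D completes the proof. ∎
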